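# The Minimax Cost of Unknown Stochastic Trends in Synthetic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic control analyst rarely knows how many stochastic trends a panel contains, how persistent they are, or which of them the treated unit shares with the donors. We determine what this ignorance costs, relative to the best linear counterfactual of an oracle that knows the joint law of all units. We study panels whose differences are stationary linear processes with independent sub-Gaussian innovations, under scale-free smoothness and monotonicity conditions on the spectral density. The class includes nondegenerate Gaussian factor models with any number of independent white-noise, positive AR(1), fractional and random-walk components. With $N$ donors, $T$ pre-treatment periods and horizon $h$, let $\nu=T/((N+1)h)$. Under standardized squared loss truncated at one, the minimax distance to the oracle is of exact order $\min\{1,\log^2(e+\nu)/\nu\}$ for all $N$, $h$ and $T$. An estimator built from least squares on a bank of harmonic filters attains this rate without selecting a trend model or a cointegration rank. For the Gaussian panels in the class, uniformly valid prediction intervals of asymptotically oracle length exist if and only if $Nh/T\to0$.

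## 1. Introduction

Synthetic control predicts the untreated outcome of a treated unit from the outcomes of donors (Abadie, Diamond and Hainmueller, 2010). Stochastic trends can help or harm this prediction. A trend that the donors share reveals where the treated unit would have gone. A trend of its own makes the pre-treatment fit spurious (Masini and Medeiros, 2022; Shi, Xi and Xie, 2025).

Liu and Xu (2026a) propose harmonic synthetic control (HSC) for the analyst who cannot tell these cases apart. HSC matches donors after applying a filter whose spectral gain is a weighted harmonic mean of the gains for levels and for differences. It then forecasts the remaining gap. They support it with an error decomposition and simulations, and leave prediction intervals open. Their work raises a basic question: how close can any method come to an analyst who knows the trend structure?

This paper answers the question up to constant factors. Our oracle knows every loading and every persistence parameter, and it uses the whole observed path of every donor. We consider a nonparametric class of difference-stationary panels with sub-Gaussian innovations, defined by two spectral inequalities. The class puts no bound on the number of factors, the loadings, the signal-to-noise ratios or the distance from exact cointegration. Over this class, the minimax standardized squared distance to the oracle, truncated at one, is of order

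$$
\min\Big\{1,\ \frac{Nh}{T}\log^2\Big(e+\frac{T}{Nh}\Big)\Big\}.
$$

The factor $Nh/T$ is the cost of fitting $N$ coefficients from $T/h$ non-overlapping episodes. Ignorance of an infinite-dimensional trend structure adds a squared logarithm, and this addition is unavoidable. For Gaussian panels, the estimator that attains the rate also gives intervals with asymptotically correct conditional coverage and oracle length whenever $Nh/T\to0$. Otherwise no interval has both uniform coverage and oracle length.

The harmonic gains appear on both sides of the result. For the upper bound, we show that a small fixed bank of one-sided harmonic filters nearly whitens every panel in the class. Least squares on the whole bank then replaces the choice of a single filter. For the lower bound, we use panels whose spectral densities are mixtures of the harmonic gains.

Existing synthetic control guarantees concern narrower benchmarks or rest on different assumptions. Chen (2023) bounds one-step regret against fixed donor weights, for bounded outcomes and on average over treatment dates. Shi, Xi and Xie (2025) prove asymptotic unbiasedness for a fixed number of donors. The intervals of Cattaneo, Feng and Titiunik (2021) and Chernozhukov, Wüthrich and Zhu (2021) require a well-behaved matching residual. Liu and Xu (2026b) allow nonstationary errors by assuming exchangeability across units. Müller and Watson (2016) treat horizons comparable to the sample, for one series and a parametric family of low-frequency spectra.

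The tools come from system identification and approximation theory. Regression on filters with fixed poles is classical (Ninness and Gustafsson, 1997), and Corsi (2009) regresses on averages at several time scales. Clustering poles at a singularity goes back to Newman (1964). Our graded multiplicities are a form of the tapering studied by Trefethen, Nakatsukasa and Weideman (2021). The closest prediction result is that of Rashidinejad, Jiao and Russell (2020), who build on Hazan, Singh and Zhang (2017). They obtain polylogarithmic one-step regret against a Kalman filter with about $\log^2T$ fixed filters. They require real closed-loop eigenvalues, and their bound depends on system norms and noise condition numbers. Goldenshluger and Zeevi (2001) give minimax results for scalar autoregressions with exponentially decaying coefficients. To our knowledge, no earlier result gives matching bounds jointly in dimension, horizon and sample size under unknown persistence.

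Section 2 defines the class and the oracle. Section 3 constructs the estimator, and Section 4 gives the approximation result behind it. Section 5 states the minimax rate and its consequences for inference. Section 6 concludes. All proofs are in Appendix A.

## 2. Unknown Trends and the Oracle Counterfactual

### 2.1 Setup and notation

There are $p=N+1$ units, with $N\ge1$. Let $Z_t=(Y_t(0),X_t')'$ collect the untreated outcomes of the treated unit and the donors. Fix an integer $q\ge1$ and put $D_t=\Delta^qZ_t$. We observe $Z_t$ for $1-q\le t\le T$ and $X_t$ for $T<t\le T+h$. The target is $Y=Y_{T+h}(0)$.

The process $D_t$ is stationary with mean zero and spectral density $f$, so that $\mathbb E D_tD_{t-k}'=\int e^{ik\lambda}f(\lambda)$. An integral without a differential denotes the average over $\lambda\in[-\pi,\pi]$. The initial levels are arbitrary, provided they are independent of the innovations after $T$. Unit-specific polynomial trends of degree below $q$ are therefore unrestricted. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean or operator norm.

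### 2.2 A class of trend structures

**Definition 1 (Scale-regular panels).** For $A\ge4$, a panel belongs to $\mathcal F(A)$ if $f$ is positive definite and smooth away from frequency zero, and the following conditions hold.

- **(S)** $-A^kk!\,f(\lambda)\preceq|\lambda|^kf^{(k)}(\lambda)\preceq A^kk!\,f(\lambda)$ for $k\ge1$ and $0<|\lambda|\le\pi$.
- **(M)** $f(\lambda)\preceq Af(\lambda')$ for $0<|\lambda|\le|\lambda'|\le\pi$.
- **(I)** The Wold innovation $\epsilon_t$ of $D_t$ is an invertible linear transformation of a vector $\xi_t$. The $\xi_t$ are i.i.d. Their coordinates are independent, have unit variance and satisfy $\mathbb E\exp(\xi_{it}^2/A^2)\le2$.

We write $\Sigma=\operatorname{Var}(\epsilon_t)$. Condition (S) asks for smoothness in the logarithm of frequency, so it allows features arbitrarily close to frequency zero. Condition (M) says that the panel has been differenced often enough. Condition (I) holds automatically for Gaussian panels.

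Conditions (S) and (M) are preserved by sums and by $f\mapsto\Lambda f\Lambda'$, with the same $A$. Adding independent Gaussian factors that satisfy them, or changing loadings, therefore does not change $A$. Raising $q$ by one increases $A$ by at most two, so $q$ need only be an upper bound on the integration order.

Let $\mu=4\sin^2(\lambda/2)$. The HSC gain of Liu and Xu (2026a) is

$$
w_\rho=\frac{\mu}{1-\rho+\rho\mu},\qquad 0\le\rho\le1.
$$

**Definition 2 (Harmonic mixtures).** The class $\mathcal H$ consists of the Gaussian panels with $f=\int_{[0,1]}w_\rho\,\mathsf M(d\rho)$. Here $\mathsf M$ is a finite measure with real positive semidefinite matrix values and nonsingular total mass.

**Proposition 1.** $\mathcal H\subset\mathcal F(4)$.

The first difference of an AR(1) process with coefficient in $[0,1]$ has spectral density proportional to some $w_\rho$. For $q=1$, the class $\mathcal H$ thus contains every nondegenerate Gaussian factor model built from independent white noises, positive AR(1) processes and random walks. Each component may be shared or idiosyncratic. Continuous mixtures give fractional integration of order in $(0,1)$, in the spirit of Granger (1980). The main simulation design of Liu and Xu (2026a), with Gaussian shocks, lies in $\mathcal F(9)$ for every trend amplitude and donor count.

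### 2.3 The oracle benchmark

The target is a known function of the pre-treatment levels plus a linear combination of $D_{T+1},\dots,D_{T+h}$. The oracle prediction $Y^\circ$ replaces that combination by its linear projection on $\{D_t:t\le T\}$ and the donors' differences in periods $T+1,\dots,T+h$. Let $\sigma^2=\mathbb E(Y-Y^\circ)^2$.

For Gaussian panels, $Y$ is $\mathcal N(Y^\circ,\sigma^2)$ given the oracle's information, and every estimator satisfies

$$
\frac{\mathbb E(\hat Y-Y)^2}{\sigma^2}=1+\mathbb E\Big(\frac{\hat Y-Y^\circ}{\sigma}\Big)^2.
$$

We measure the last term with the truncated loss $\mathcal L(x)=\min\{1,x^2\}$.

### 2.4 The limits of a single weight vector

Synthetic control in levels or differences, and HSC with any forecaster, have the form $\hat\omega'X_{T+h}+\hat m$, where $\hat\omega$ and $\hat m$ depend on pre-treatment data. This form can be far from the oracle.

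**Proposition 2.** Let $N=q=1$. For every $h$ there is a panel in $\mathcal H$ on which every estimator of this form has mean squared error at least $\sigma^2\sqrt h/4$, whatever the value of $T$.

In the example, the donor carries the shared trend plus noise. Its weight should be near one at low frequencies and near zero at high frequencies, and no single weight achieves both.

## 3. Multiscale Harmonic Synthetic Control

### 3.1 The filter bank

Put $\kappa=\lceil(A+3)/2\rceil$. Let $K$ be an integer depending only on $A$, fixed in the proof of Proposition 3.

**Definition 3 (Harmonic filter bank).** Let $M=2^J$ and let $L\ge2M$ be an integer. For $0\le j\le J$, set

$$
\lambda_j=2^j/M,\qquad a_j=1-\lambda_j,\qquad k_j=K(j+1).
$$

Let $U$ be $L$ plus the sum of $\kappa$ independent uniform variables on $\{0,\dots,L-1\}$, and put $\vartheta_l=\mathbb P(U>l)$. The regressor $\phi_t$ stacks the vectors

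$$
\sum_{l\ge k}\vartheta_l\binom{l-1}{k-1}a_j^{\,l-k}D_{t-l},\qquad 0\le j\le J,\quad1\le k\le k_j.
$$

Each regressor is an exponential smoother applied $k$ times. The deterministic taper $\vartheta_l$ limits it to $(\kappa+1)L$ lags. The last scale, with $a_J=0$, supplies ordinary lags.

For $q=k=1$, the untapered filter acts on $Z_t$ with squared gain $\mu/((1-a_j)^2+a_j\mu)$. This is proportional to $w_\rho$ with $\rho/(1-\rho)=a_j/(1-a_j)^2$. The bank therefore uses a geometric grid of HSC filters all at once.

### 3.2 The counterfactual

Let $\nu=T/(ph)$, and suppose $\nu\ge\nu_0$ for a sufficiently large constant $\nu_0=\nu_0(A)$. Put $n=\lfloor T/3\rfloor$ and $L=\lfloor n/(\kappa+1)\rfloor$. Let $M$ be the largest power of two not exceeding $T/(p\log^2\nu)$.

**Definition 4 (Multiscale HSC).** For each $i=0,\dots,n-1$, carry out two steps.

1. Regress $D_t$ on $\phi_t$ by least squares over the $n$ periods ending at $T-i$. Let $\hat B$ be the coefficient matrix and $\hat\Sigma$ the average outer product of the residuals.
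2. Treat $D_t-\hat B\phi_t$, $T<t\le T+h$, as independent $\mathcal N(0,\hat\Sigma)$ vectors. Under this working model, compute the conditional mean and standard deviation of $Y$ given all observed outcomes.

Let $\hat Y$ and $\hat\sigma$ be the medians of the $n$ means and of the $n$ standard deviations.

A fit with a singular matrix may return arbitrary values, as may the estimator when $\nu<\nu_0$. Only linear algebra is needed. The implied donor weights vary with frequency and are not restricted to the simplex.

## 4. Spectral Approximation

The bank has $O(\log^2M)$ filters per unit, and its poles do not depend on the panel. It still captures almost all the linear predictive content of the infinite past.

**Proposition 3 (Uniform whitening).** For every panel in $\mathcal F(A)$ and every bank in Definition 3, there is a matrix $B$ such that $e_t=D_t-B\phi_t$ satisfies

$$
\Sigma\preceq\operatorname{Var}(e_t)\preceq(1+C/M)\Sigma,
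$$

and the spectral density of $e_t$ is at most $C\Sigma$. The constant $C$ depends only on $A$.

The proof approximates $f^{-1}$ one octave at a time, with multiplicative error in the semidefinite order, and then factors the approximation. Multiplicative error matters because a small idiosyncratic trend can determine $\sigma$ even beside very large shared trends. It is also the reason that no condition number or dimension appears in the bound.

## 5. Prediction Error and the Minimax Rate

Throughout this section, $\nu=T/((N+1)h)$ and

$$
r(\nu)=\min\{1,\ \log^2(e+\nu)/\nu\}.
$$

### 5.1 Upper bound

**Theorem 1.** There is a constant $C=C(A)$ such that, for all $q,N,h,T\ge1$ and every panel in $\mathcal F(A)$, multiscale HSC satisfies

$$
\mathbb E\,\mathcal L\Big(\frac{\hat Y-Y^\circ}{\sigma}\Big)+\mathbb E\,\mathcal L\Big(\frac{\hat\sigma}{\sigma}-1\Big)\le C\,r(\nu).
$$

The same bound holds when the target is any linear function of $Z_{T+1},\dots,Z_{T+h}$ and any fixed set of their entries is observed, provided $\sigma>0$.

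The second statement covers average effects, several treated units and staggered adoption within the window.

The proof splits the error into two terms. One comes from placing the wrong weights on post-treatment innovations, and the other from imperfect whitening. Both have mean square of order $\sigma^2h/M$. Counting all regressors equally would give $\log^2M$ in place of $\log^2\nu$. The sharper rate holds because errors in filters with memory much shorter than $h$ average out over the post-treatment window.

### 5.2 Lower bound

**Theorem 2.** There is a constant $c=c(q)>0$ such that, for all $N,h,T\ge1$ and every estimator $\tilde Y$,

$$
\sup_{\mathcal H}\ \mathbb E\,\mathcal L\Big(\frac{\tilde Y-Y^\circ}{\sigma}\Big)\ge c\,r(\nu).
$$

Hence the minimax risk is of exact order $r(\nu)$ over $\mathcal H$, over $\mathcal F(A)$ for fixed $A$, and over every class between them.

In the hard panels, the treated unit's dependence on each donor varies over about $\log\nu$ octaves below frequency $1/h$. Each octave holds about $\log\nu$ parameters. The proof gives the estimator the donors' complete paths and the part of the target determined by the treated unit's past. The loss is thus caused by the unknown law, and not by the oracle's longer history.

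### 5.3 Prediction intervals

Fix $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ standard normal quantile.

**Corollary 1.** Fix $q$ and $A$.

(i) For every Gaussian panel in $\mathcal F(A)$,

$$
\mathbb E\Big|\,\mathbb P\big(|Y-\hat Y|\le z\hat\sigma\mid\text{observed data}\big)-(1-\alpha)\Big|\le C(A,\alpha)\sqrt{r(\nu)}.
$$

If $Nh/T\to0$, then also $\hat\sigma/\sigma\to1$ in probability, uniformly over these panels.

(ii) Along any sequence with $Nh/T\not\to0$, no interval has both asymptotic coverage at least $1-\alpha$ and length at most $2z\sigma(1+o_P(1))$, uniformly over $\mathcal H$.

Subtracting the interval from the observed treated outcome gives an interval for the treatment effect. The same construction applies under exact cointegration, under no cointegration and in the intermediate cases, without a pretest.

### 5.4 Scope of the results

The estimator needs upper bounds $q$ and $A$, and its constants have not been optimized. Theorem 1 is informative only when $\nu$ is large. It gives no guarantee for the Hong Kong application of Liu and Xu (2026a), where $\nu<1$. Theorem 2 concerns unrestricted dependence among units, so it does not rule out gains from sparsity, simplex weights or a known small number of factors. Corollary 1(ii) does not rule out valid intervals that are longer than the oracle's.

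## 6. Conclusion

Over the scale-regular panels studied here, the cost of not knowing the trend structure is governed by the single ratio $T/(Nh)$. A fixed bank of harmonic filters attains the minimax rate under truncated loss. For Gaussian panels, it gives intervals of oracle length exactly when such intervals exist. Two questions remain open: the shortest uniformly valid interval when $Nh$ exceeds $T$, and the gain from structural restrictions on a large donor pool.

## Appendix A. Proofs

Constants $c,C>0$ depend only on $A$ unless stated otherwise. Integrating (S) with $k=1$ and using (M) gives, for all nonzero $\lambda,\lambda'\in[-\pi,\pi]$,

$$
f(\lambda')\preceq A\max\{1,|\lambda'/\lambda|\}^Af(\lambda).\tag{A1}
$$

In particular, $\log\det f$ is integrable, so $D_t$ is purely nondeterministic and $\log\det\Sigma=\int\log\det f$ (Wiener and Masani, 1957).

We also use the following *Szegő bound*. If a spectral density dominates $g(\lambda)W$, with $g$ a positive scalar function and $W$ a fixed real positive definite matrix, then its innovation covariance dominates $\exp(\int\log g)W$. It follows by reducing to $W=I$ and applying Szegő's theorem to each coordinate of a prediction error filter.

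### A.1 Proofs for Section 2

**Proof of Proposition 1.** Say that a scalar function $g$ has constant $a$ if $|\lambda^kg^{(k)}|\le a^kk!|g|$ for all $k$. By Leibniz's rule, constants add under products. The function $\mu$ has constant 2, since $|\lambda\mu'|\le2\mu$, $|\mu^{(k)}|\le2$ and $\mu\ge4\lambda^2/\pi^2$.

For $s=2\cosh b-2>0$, Poisson summation shows that $1/(\mu+s)$ is a positive multiple of $\sum_{l\in\mathbb Z}(b^2+(\lambda+2\pi l)^2)^{-1}$. Each term is a product of the two functions $(\lambda+2\pi l\pm ib)^{-1}$, which have constant 1. So every $w_\rho$ has constant 4. It is also nondecreasing in $|\lambda|$. Integrating against $\mathsf M$ gives (S) and (M), and Gaussianity gives (I). ∎

**Proof of Proposition 2.** Let $Y_t(0)$ be a standard Gaussian random walk, and let $X_t-Y_t(0)$ be independent Gaussian white noise of variance $h$. Given the past, the estimator's error has variance $(1-\hat\omega)^2h+\hat\omega^2h\ge h/2$.

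The gap $X_T-Y_T(0)$ lies in the closed span of its own past differences. The oracle may therefore use the average of the last $k=\lceil\sqrt h\rceil$ donor values. This gives $\sigma^2\le h/k+k-1\le2\sqrt h$. ∎

### A.2 Proofs for Section 4

We identify a filter $\sum_lr_lD_{t-l}$, where the $r_l$ are row vectors, with $r(u)=\sum_lr_lu^{-l}$. With $u=e^{i\lambda}$, put

$$
\|r\|_f^2=\int rfr^*,\qquad\|r\|_{f,\infty}^2=\sup_\lambda rfr^*.
$$

For $a\in[0,1)$ we have $|e^{i\lambda}-a|\asymp|\lambda|+1-a$.

Let $g$ be a vector of rational functions vanishing at infinity, with common denominator $\prod_a(u-a)$. Here the $a\in[0,1)$ are listed with multiplicity. Two standard bounds hold:

$$
\sup_{|u|=1}\|g\|^2\le\sum_a\frac{2}{1-a}\int\|g\|^2,\tag{A2}
$$

$$
\|g(\zeta)\|^2\le\sup_{|u|=1}\|g\|^2\prod_a\Big(1+\frac{(1-a^2)(1-|\zeta|^2)}{|\zeta-a|^2}\Big),\qquad|\zeta|<1.\tag{A3}
$$

The first is Cauchy–Schwarz in the Takenaka–Malmquist orthonormal basis, whose elements have squared modulus $(1-a^2)/|u-a|^2$ on the circle. The second is the maximum principle applied to $g(u)\prod_a(u-a)/(1-au)$.

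#### A.2.1 Memory of a rational filter

**Lemma A1.** Let $r$ be such a rational row vector, possibly with complex coefficients, and let $\tau=\sum_a(1-a)^{-1}$. If $f$ satisfies (A1), then

$$
\|r\|_{f,\infty}^2\le C\tau\|r\|_f^2,\qquad\sup_{|u|=1}\|r(u)f(1/\tau)^{1/2}\|\le C\|r\|_{f,\infty}.
$$

**Proof.** Take $|\lambda_*|\ge1/\tau$, put $y=\min\{|\lambda_*|,1\}$, and define

$$
g(u)=\Big(\frac{u-1}{u-1+y}\Big)^\kappa r(u)f(\lambda_*)^{1/2}.
$$

Since $2\kappa\ge A$, (A1) gives $\|g\|^2\le C\,rfr^*$ at every nonzero frequency. By (A2), $\sup\|g\|^2\le C\tau\|r\|_f^2$. Evaluating at $\lambda_*$ proves the first bound at frequencies $|\lambda_*|\ge1/\tau$.

Now take $\lambda_*=y=1/\tau$. The scalar factor in $g$ has modulus at least $3^{-\kappa}$ where $|u-1|\ge y/2$. Every pole satisfies $1-a\ge y$. On the part of the circle $|u-1|=y/2$ inside the unit disc, each factor in (A3) is at most $1+8y/(1-a)$, so their product is at most $e^{8(1+\kappa)}$. On the rest of that circle, the maximum principle in $|u|\ge1$ applies directly.

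Since $r$ is analytic in $|u-1|\le y/2$, one more use of the maximum principle gives

$$
\sup_{|u|=1}\|rf(1/\tau)^{1/2}\|\le C\sup_{|u|=1}\|g\|.
$$

This proves the second bound. Together with (M), it proves the first bound at the remaining frequencies. ∎

#### A.2.2 Tapering

Let $\mathcal R_j$ be the real span of the row filters $\beta'(u-a_i)^{-k}$ with $\beta\in\mathbb R^p$, $i\ge j$ and $1\le k\le k_i$. Write $\bar r(u)=\sum_l\vartheta_lr_lu^{-l}$. The linear combinations of $\phi_t$ are exactly the filters $\bar r$ with $r\in\mathcal R_0$.

**Lemma A2.** For $r\in\mathcal R_0$ and every $\lambda\neq0$,

$$
(r-\bar r)f(r-\bar r)^*\le Ce^{-cL/M}(1+M|\lambda|)^{-2}\|r\|_{f,\infty}^2.
$$

**Proof.** Normalize $\|r\|_{f,\infty}=1$ and put $g=rf(1/M)^{1/2}$. Here $\tau\asymp M$, so Lemma A1 and (A1) give $\|g\|\le C$ on the unit circle.

On the circle $\mathcal K_i=\{|\zeta-a_i|=\lambda_i/4\}$ we have $1-|\zeta|\asymp\lambda_i$ and $|\zeta-a_j|\ge\max\{\lambda_i,\lambda_j\}/4$. By (A3),

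$$
\|g(\zeta)\|\le C\exp\Big(C\sum_jk_j2^{-|i-j|}\Big)\le e^{C(i+1)}.
$$

The generating function of the discarded weights is

$$
\Theta(z)=\sum_l(1-\vartheta_l)z^l=\frac{z^L}{1-z}\Big(\frac{1-z^L}{L(1-z)}\Big)^\kappa.
$$

The residue formula for the coefficients of $g$ gives

$$
g(u)-\bar g(u)=\sum_{i=0}^J\frac1{2\pi\mathrm i}\oint_{\mathcal K_i}g(\zeta)\,\Theta(\zeta/u)\,\frac{d\zeta}{\zeta}.
$$

On $\mathcal K_i$ we have $|u-\zeta|\ge c(|\lambda|+\lambda_i)$ and $|\zeta|^{L-1}\le e^{-c2^iL/M}$. The $i$th term is therefore at most

$$
Ce^{C(i+1)-c2^iL/M}(1+M|\lambda|)^{-\kappa}.
$$

Sum over $i$, square, and use $f(\lambda)\preceq A(1+M|\lambda|)^Af(1/M)$. ∎

#### A.2.3 Proof of Proposition 3

*Step 1: Approximation on one octave.* Put $H=f^{-1}$, $H_j=\operatorname{Re}H(\lambda_j)$ and $\varrho_j=\min\{|\lambda|/\lambda_j,\lambda_j/|\lambda|\}$. By (A1),

$$
c\varrho_j^AH\preceq H_j\preceq C\varrho_j^{-A}H.
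$$

Define

$$
\beta_j=\Big(\frac{\lambda_j^2\mu}{|u-a_j|^4}\Big)^\kappa\asymp\varrho_j^{2\kappa}.
$$

We use cutoff functions of the classical Ehrenpreis type. Let $\chi_j(\lambda)$ be the probability that $\lambda_j/2$, plus $j+3$ independent uniform variables on $[0,\lambda_j/(2j+6)]$, is at most $|\lambda|$. Set $\chi_{J+1}=0$ and $\psi_j=\chi_j-\chi_{j+1}$. Then $\psi_j\ge0$ and $\sum_j\psi_j=\chi_0$, which equals one for $|\lambda|\ge1/M$. The support of $\psi_j$ lies in $\lambda_j/2\le|\lambda|\le2\lambda_j$ for $j<J$, and in $|\lambda|\ge1/2$ for $j=J$. With $s=j+2$, we have $|\psi_j^{(k)}|\le(Cs/\lambda_j)^k$ for $k\le s$.

Consider

$$
F_j=\psi_j\beta_j^{-1}H_j^{-1/2}HH_j^{-1/2}
$$

as a periodic function of the angle $\theta$ defined by $e^{i\theta}=(u-a_j)/(1-a_ju)$. We claim that its $s$th derivative has norm at most $(Cs)^s$. Fix a point $\lambda$ in the support of $\psi_j$, and note three facts.

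- By (S), the Taylor series of $f(\lambda)^{-1/2}f(\cdot)f(\lambda)^{-1/2}$ stays within $1/2$ of $I$ on the complex disc of radius $|\lambda|/(3A)$. Hence $\beta_j^{-1}H_j^{-1/2}HH_j^{-1/2}$ is analytic and bounded by $C$ on a disc of radius $c\lambda_j$.
- Replacing $\psi_j$ by its Taylor polynomial of degree $s$ does not change the derivative in question. This polynomial is bounded by $e^{Cs}$ on that disc.
- The map from $\theta$ to $\lambda$ sends a complex disc of constant radius into that disc. For $j=J$ it is the identity. For $j<J$ this follows from $\tan(\lambda/2)=\lambda_j(2-\lambda_j)^{-1}\tan(\theta/2)$, since $\theta$ is bounded away from $\pm\pi$ on the support.

Cauchy's estimate proves the claim. The $l$th Fourier coefficient of $F_j$ thus has norm at most $(Cs/|l|)^s$. For a large enough integer $K'=K'(A)$, the Fourier partial sum $P_j$ of order $K's$ satisfies

$$
\sup\|P_j-F_j\|\le4K'(C/K')^s\le4^{-j}.
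$$

Fix $K=2\kappa+2K'$.

*Step 2: Combining the octaves.* Define

$$
R=\sum_j\beta_jH_j^{1/2}\big(P_j+2\cdot4^{-j}I\big)H_j^{1/2},\qquad\Xi=\sum_j4^{-j}\beta_jH_j.
$$

Then $\chi_0H+\Xi\preceq R\preceq\chi_0H+3\Xi$. Since $2\kappa\ge A+3$,

$$
\Xi\preceq C\sum_j4^{-j}\varrho_j^3H\preceq C(1+M|\lambda|)^{-2}H.
$$

For $|\lambda|<1/M$, the term $j=0$ gives $\Xi\succeq c(M|\lambda|)^{2\kappa+A}H$. There are therefore scalar functions $g_-$ and $g_+$ with

$$
g_-H\preceq R\preceq g_+H,\qquad\int\log g_-\ge-\frac CM,\qquad\int g_+\le1+\frac CM,\qquad g_+\le C.\tag{A4}
$$

*Step 3: Factorization.* We have $e^{i\theta}=(u-2a_j+a_j^2/u)/|u-a_j|^2$. Hence $R$ is a matrix trigonometric polynomial of degree at most $\bar k=\sum_jk_j$, divided by $|Q|^2$, where $Q(z)=\prod_j(1-a_jz)^{k_j}$ and $z=1/u$.

By the matrix Fejér–Riesz theorem (Rosenblum, 1968), a trigonometric polynomial of degree $\bar k$ that is positive definite almost everywhere equals $\Phi^*\Phi$. Here $\Phi(z)$ is a polynomial of degree at most $\bar k$ that is invertible in $|z|<1$. Since $R(-\lambda)=\overline{R(\lambda)}$, its coefficients can be taken real. Put $\Pi=\Phi/Q$, let $\Pi_0$ be its value at $z=0$, and let $v_t$ be $D_t$ filtered by $\Pi$.

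By (A4), the spectral density $\Pi f\Pi^*$ of $v_t$ lies between $g_-I$ and $g_+I$. The innovation covariance of $v_t$ dominates $\Pi_0\Sigma\Pi_0'$, because the past of $v$ lies in the span of the past of $D$. The two matrices have equal determinants by the Wiener–Masani and Jensen formulas, so they are equal. The Szegő bound now gives $\Pi_0\Sigma\Pi_0'\succeq e^{-C/M}I$.

It follows that $\Pi_0^{-1}v_t$ has variance at most $(1+C/M)\Sigma$ and spectral density at most $C\Sigma$. It is the residual from the filter $B_0=I-\Pi_0^{-1}\Pi$, whose rows lie in $\mathcal R_0$ by partial fractions.

*Step 4: Tapering.* By (A1) and the Szegő bound, $\Sigma\succeq cf(\pi)$. Condition (M) then gives $f\preceq C\Sigma$, so $\|x'B_0\|_{f,\infty}^2\le Cx'\Sigma x$ for every real $x$. By Lemma A2, the output of $B_0-\bar B_0$ has variance at most $(C/M)\Sigma$ and spectral density at most $C\Sigma$.

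The residual from $\bar B_0$ is therefore

$$
e_t=\epsilon_t+b_t,\qquad\operatorname{Var}(b_t)\preceq(C/M)\Sigma.\tag{A5}
$$

Here $b_t$ is linear in the past of $D$, and both $e_t$ and $b_t$ have spectral density at most $C\Sigma$. Since $\epsilon_t$ and $b_t$ are uncorrelated, the proposition follows. ∎

### A.3 Proofs for Section 5

#### A.3.1 Sample covariances

**Lemma A3.** Let $U_t$ and $V_t$ be time-invariant linear filters of $\xi$. Suppose their variances are at most $CI$ and their spectral densities are at most $S_UI$ and $S_VI$. Let $x\ge1$ and $d=\dim U+\dim V+x$. With probability at least $1-2e^{-x}$,

$$
\Big\|\frac1n\sum_{t=1}^nU_tV_t'-\mathbb EU_tV_t'\Big\|\le C\Big(\sqrt{\frac{S_Vd}{n}}+\frac{\sqrt{S_US_V}\,d}{n}\Big).
$$

The $L^2$ norm of the left side obeys the same bound with $x=1$.

**Proof.** For unit vectors $a$ and $b$, write $(a'U_t)_{t\le n}=L_U\xi$ and $(b'V_t)_{t\le n}=L_V\xi$. The operator $W=L_U'L_V$ has $\|W\|\le\sqrt{S_US_V}$ and $\|W\|_F^2\le CnS_V$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

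$$
|\xi'W\xi-\mathbb E\xi'W\xi|\le C\big(\|W\|_F\sqrt y+\|W\|y\big)
$$

with probability at least $1-2e^{-y}$. It extends to infinite sequences by truncation. Take $y=Cd$ and a union bound over $1/4$-nets of the two unit spheres. Integrating the tail gives the $L^2$ bound. ∎

#### A.3.2 Proof of Theorem 1

The claim is trivial for $\nu<\nu_0$. We prove it for an arbitrary linear target and arbitrary observed linear functions of the post-treatment differences. In this generality the procedure is equivariant under invertible linear transformations of $D_t$, so we may take $\Sigma=I$.

Put $\ell=\log\nu$ and $\delta=\sqrt{h/M}$. Then $pM/n\asymp\ell^{-2}$ and $\delta^2\le2\ell^2/\nu$. Taking $\nu_0$ large makes $\delta$ small and $L/M$ large.

*Step 1: Regressors ordered by memory.* Let $M_j=(j+1)2^{-j}M$. For $r\in\mathcal R_j$, Lemma A1 gives $\|r\|_{f,\infty}^2\le CM_j\|r\|_f^2$. Lemma A2 then gives $\|r-\bar r\|_f\le\|r\|_f/2$. Tapering is therefore injective, and

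$$
\|\bar r\|_{f,\infty}^2\le CM_j\|\bar r\|_f^2.
$$

Least squares predictions do not depend on the basis of regressors. Choose an orthonormal basis adapted to $\bar{\mathcal R}_J\subset\dots\subset\bar{\mathcal R}_0$, and write $\phi_t=(\phi_{0t}',\dots,\phi_{Jt}')'$. Then $\operatorname{Var}(\phi_t)=I$, and $\phi_t$ has spectral density at most $CMI$. The block $\phi_{jt}$ has dimension $pk_j$ and spectral density at most $CM_jI$.

Let $j_*=\lceil2\log_2\nu\rceil$ and $\Lambda_j=2^{-(j-j_*)_+/8}$, and let $\Lambda$ be block diagonal with blocks $\Lambda_jI$. Since $M\le h\nu$, we have $\|\Lambda^{-1}\|\le h^{1/8}$, and $M_j\le Ch\Lambda_j^6$ for $j>j_*$. With $b_t$ from (A5), define

$$
V_t=\begin{pmatrix}\sqrt M\,b_t\\ \Lambda^{-1}\phi_t\end{pmatrix},\qquad\mathbf V_t=(V_{t+1}',\dots,V_{t+h}')'.
$$

The part of $V_t$ formed by $\sqrt Mb_t$ and the blocks $j\le j_*$ has variance at most $CI$, so its stack has variance at most $ChI$. The stack of a block $j>j_*$ has variance at most $CM_j\Lambda_j^{-2}I\preceq Ch\Lambda_j^4I$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Therefore

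$$
\operatorname{Var}(\mathbf V_t)\preceq ChI.\tag{A6}
$$

*Step 2: Gram matrices.* Fix one training window and let $G=n^{-1}\sum_t\phi_t\phi_t'$. Apply Lemma A3 to blocks $i\le j$ with $x=\ell+j$. Then $d\le Cp(j+1)\ell$, and the deviation is at most

$$
C\ell^{-1/2}(j+1)^{3/2}2^{-j/2}.
$$

These bounds remain summable over $i\le j$ after multiplication by $\Lambda_i^{-1}\Lambda_j^{-1}\le2^{j/4}$. With probability at least $1-C/\nu$, therefore,

$$
\|\Lambda^{-1}(G-I)\Lambda^{-1}\|\le1/2.\tag{A7}
$$

The same calculation applies in $L^2$ at any two time shifts, with $\sqrt Mb_t$ treated as a block of index zero. Each of the $h^2$ time blocks of $n^{-1}\sum_{t=0}^{n-1}\mathbf V_t\mathbf V_t'$ thus differs from its mean by at most $C$ in $L^2$ operator norm. Summing the squared norms of the blocks and using (A6) gives

$$
\mathbb E\Big\|\frac1n\sum_{t=0}^{n-1}\mathbf V_t\mathbf V_t'\Big\|\le Ch.\tag{A8}
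$$

*Step 3: The fitted model.* Let $S=n^{-1}\sum_te_t\phi_t'$, so that $\hat B-B=SG^{-1}$. By (A5), $\|\mathbb ES\|\le C/\sqrt M$.

The blocks $j\le j_*$ have total dimension at most $Cp\ell^2$. Apply Lemma A3 to them jointly, with $e_t$ as the second process and $x=\ell$. The deviation is at most $C/\sqrt M$. For a block $j>j_*$, taking $x=j$ bounds the deviation by $C(j-j_*)/\sqrt M$. Hence, with probability at least $1-C/\nu$,

$$
\|S\Lambda\|\le C/\sqrt M,\qquad\|S\|\le Ch^{1/8}/\sqrt M.
$$

With the same probability, Lemma A3 and (A5) give $\|n^{-1}\sum_te_te_t'-I\|\le C/\sqrt M$.

Let $\mathcal E$ be the event on which these bounds and (A7) hold, so that $\mathbb P(\mathcal E^c)\le C/\nu$. We have the identities

$$
(\hat B-B)\Lambda=S\Lambda(\Lambda^{-1}G\Lambda)^{-1},\qquad\hat\Sigma=\frac1n\sum_te_te_t'-SG^{-1}S'.
$$

On $\mathcal E$ they give $\|\hat\Sigma-I\|\le C\delta$ and, at every date $t$,

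$$
\hat e_t:=D_t-\hat B\phi_t=\epsilon_t+M^{-1/2}\Gamma V_t,\qquad\|\Gamma\|\le C,\tag{A9}
$$

where $\Gamma=(I,\ -\sqrt M(\hat B-B)\Lambda)$.

*Step 4: Transfer to the counterfactual.* Work on $\mathcal E$. Let the last pre-treatment date $t$ be at or after the end of the window. Stack $\epsilon$ and $\hat e$ over $t+1,\dots,t+h$ as $\boldsymbol\epsilon$ and $\hat{\mathbf e}$. Call a quantity *past* if it is determined at date $t$.

Up to a past term, $\mathbf V_t=W\boldsymbol\epsilon$ for a fixed matrix $W$, and $\|W\|\le C\sqrt h$ by (A6). Again up to a past term,

$$
\hat{\mathbf e}=(I+E)\boldsymbol\epsilon,\qquad E=M^{-1/2}(I_h\otimes\Gamma)W,\qquad\|E\|\le C\delta.
$$

Under the working model, the conditional covariance of $\boldsymbol\epsilon$ is therefore

$$
\hat\Omega=(I+E)^{-1}(I_h\otimes\hat\Sigma)(I+E')^{-1},\qquad\|\hat\Omega-I\|\le C\delta.
$$

Subtract from the target an arbitrary linear combination of the observed post-treatment variables. Up to a past term, the result is $x'\boldsymbol\epsilon$, where $x$ ranges over a fixed affine space $\mathcal C$. The oracle error is $x_\circ'\boldsymbol\epsilon$, where $x_\circ$ minimizes $\|x\|$ on $\mathcal C$ and $\|x_\circ\|=\sigma$. The working model instead selects the minimizer $\tilde x$ of $x'\hat\Omega x$. The two first-order conditions give

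$$
\|\tilde x-x_\circ\|^2=(\tilde x-x_\circ)'(I-\hat\Omega)\tilde x.
$$

Thus $\|\tilde x-x_\circ\|\le C\delta\sigma$, and the fitted standard deviation $(\tilde x'\hat\Omega\tilde x)^{1/2}$ is within $C\delta\sigma$ of $\sigma$.

Let $\check Y$ be the prediction from this window. Its error is $\tilde x'\boldsymbol\epsilon$ centered under the working model. That is, $Y-\check Y=\hat x'\hat{\mathbf e}$, where $\hat x=(I+E')^{-1}\tilde x$ and $\|\hat x-x_\circ\|\le C\delta\sigma$. By (A9),

$$
Y^\circ-\check Y=(\hat x-x_\circ)'\boldsymbol\epsilon+M^{-1/2}\hat x'(I_h\otimes\Gamma)\mathbf V_t.\tag{A10}
$$

*Step 5: Rolling windows.* By stationarity, the error from window $i$ has the same law as the error when the window ends at date $0$ and the last pre-treatment date is $t=i$. After this shift, $\mathcal E$, $\Gamma$ and $\hat x$ are the same for all $i$, and they are independent of each $\boldsymbol\epsilon$. By (A8) and (A10),

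$$
\frac1n\sum_{t=0}^{n-1}\mathbb E\big[\mathbf 1_{\mathcal E}(Y^\circ-\check Y)^2\big]\le C\delta^2\sigma^2+\frac{C\sigma^2}{M}\,\mathbb E\Big\|\frac1n\sum_{t=0}^{n-1}\mathbf V_t\mathbf V_t'\Big\|\le C\delta^2\sigma^2.
$$

This step does not require the fit to be independent of $\mathbf V_t$. The average truncated risk over windows is thus at most $C\delta^2+C/\nu$, both for the means and for the standard deviations.

At least half of the windows incur a loss no smaller than that of the median. The loss of each median is therefore at most twice the average loss. ∎

#### A.3.3 Proof of Theorem 2

Put

$$
\bar\nu=\max\{\nu,\nu_1\},\qquad\bar T=ph\bar\nu\ge T,\qquad m=\lfloor(\varepsilon\log\bar\nu)^2\rfloor.
$$

We choose $\varepsilon$ small and then $\nu_1$ large. Until the last line of the proof, constants depend only on $q$.

*Step 1: Low-frequency perturbations.* Let $\mathsf h_0,\dots,\mathsf h_{m-1}$ be the orthonormal Hermite functions. Multiplication by $x$ and differentiation each map the span of the first $k$ Hermite functions into the span of the first $k+1$, with norm at most $\sqrt{2k}$. Since $\|F\|_\infty^2\le\|F\|_2\|F'\|_2$, it follows that

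$$
\|x^i\mathsf h_k^{(j)}\|_\infty\le\big(2(m+i+j)\big)^{(i+j+1)/2}.
$$

Expanding $e^{|x|}$ and $\mathsf h_k(x+\mathrm iy)$ in power series gives, for $|y|\le\pi$,

$$
e^{|x|}|\mathsf h_k(x+\mathrm iy)|\le\sum_{l\ge0}\frac{(1+\pi)^l}{l!}\big(2(m+l)\big)^{(l+1)/2}\le Ce^{C\sqrt m}.\tag{A11}
$$

Let $\mu_0=h^{-2}\bar\nu^{-1/8}$. On the slit plane $\mathbb C\setminus(-\infty,0]$, define

$$
\varphi_k(\mu)=\mu^{-1/4}\,\frac{2-\sqrt\mu}{2+\sqrt\mu}\,\mathsf h_k\big(\log(\mu/\mu_0)\big).
$$

By (A11) and the choice of $\varepsilon$ and $\nu_1$,

$$
\sup_\mu\sum_k|\varphi_k|^2\le\bar S:=h\bar\nu^{1/8},\qquad h^2\mu_0\int_{\mathbb R}e^x\mathsf h_k(x)^2\,dx\le\bar\nu^{-1/16}.\tag{A12}
$$

Substitute $\mu=4\sin^2(\lambda/2)=\mu_0e^x$, so that $d\lambda=\mu^{1/2}(4-\mu)^{-1/2}dx$. Integrals of $\varphi_k\varphi_{k'}$ become integrals of $\mathsf h_k\mathsf h_{k'}$ against a weight that is bounded, and is bounded away from zero on $\mu\le1$. By (A12), $\mathsf h_k^2$ has at least half its mass on $\mu\le1$. Hence, for real coefficients $\theta_k$,

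$$
\int\Big(\sum_k\theta_k\varphi_k\Big)^2\le C\sum_k\theta_k^2,\qquad\int\varphi_k^2\ge c,\qquad h^2\int\mu\varphi_k^2\le C\bar\nu^{-1/16}.\tag{A13}
$$

*Step 2: A family of panels.* For $\theta\in\mathbb R^{Nm}$, put $b_i=\sum_k\theta_{ik}\varphi_k$ and

$$
f_\theta=\mu^{1/4}\Omega,\qquad\Omega=\begin{pmatrix}1+b'b&b'\\ b&I_N\end{pmatrix}.
$$

Take the panel to be Gaussian with zero initial levels, and give $\theta$ the prior $\mathcal N(0,I/\bar T)$. Let $\mathcal T=\{\|\theta\|^2\le\bar\nu^{-7/8}/h\}$. A chi-square tail bound gives $\mathbb P(\mathcal T^c)\le\exp(-\bar\nu^{1/8}/8)$. On $\mathcal T$, (A12) gives $\|b\|^2\le\bar\nu^{-3/4}$ throughout the slit plane.

The panels with $\theta\in\mathcal T$ belong to $\mathcal H$. To see this, note that $F=\mu^{-3/4}\Omega$ is analytic on the slit plane and is $O(|\mu|^{-3/4})$. Cauchy's formula around the cut gives

$$
f_\theta=\frac1\pi\int_0^\infty\frac{\mu}{\mu+s}\,\big[-\operatorname{Im}F(-s+\mathrm i0)\big]\,ds,
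$$

with the imaginary part taken entrywise. The bracket is real symmetric and dominates $s^{-3/4}(2^{-1/2}-\|\Omega-I\|)I\succ0$. Finally, $\mu/(\mu+s)=\rho w_\rho$ with $\rho=1/(1+s)$, and the resulting measure is finite.

*Step 3: The oracle.* Realize the panel as $D_t=\Delta^{1/4}(y_t,x_t')'$, where

$$
y_t=\eta_t+\sum_{i,k}\theta_{ik}(\varphi_k*x_i)_t.
$$

Here $\eta_t$ and $x_{it}$ are independent standard normal variables, and $*$ denotes convolution with the Fourier coefficients of $\varphi_k$. The filter $\Delta^{1/4}$ is outer, so it preserves the span of each unit's past. The oracle therefore observes $y_t$ for $t\le T$ and $x_t$ for $t\le T+h$.

The target is

$$
Y=Y^{\rm pre}+\sum_{s=1}^h\gamma_sy_{T+s}.
$$

Here $Y^{\rm pre}$ is a fixed square-summable linear function of $(y_t)_{t\le T}$, and $\gamma_s$ is the coefficient of $z^{h-s}$ in $(1-z)^{1/4-q}$. These coefficients are positive and of order $(h-s+1)^{q-5/4}$. Their sum $\bar\gamma$ thus satisfies $\bar\gamma^2\ge ch\|\gamma\|^2$.

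Let $v_{ik}$ be the part of $\sum_s\gamma_s(\varphi_k*x_i)_{T+s}$ that involves dates up to $T+h$. Then

$$
Y=Y^{\rm pre}+\theta'v+\sum_s\gamma_s\eta_{T+s}+\zeta,
$$

where $\zeta$ is linear in $x_+=(x_t)_{t>T+h}$. On $\mathcal T$ we have $\operatorname{Var}(\zeta)\le\bar\nu^{-3/4}\|\gamma\|^2$. The oracle learns about $x_+$ only through $(\eta_t)_{t\le T}+\mathsf Bx_+$, where the operator $\mathsf B$ has $\|\mathsf B\|^2\le\bar\nu^{-3/4}$. It explains at most that fraction of the variance of $\zeta$. For $\theta\in\mathcal T$, therefore,

$$
\mathbb E_\theta(Y^\circ-Y^{\rm pre}-\theta'v)^2\le\bar\nu^{-3/2}\|\gamma\|^2,\qquad\sigma^2\le2\|\gamma\|^2.\tag{A14}
$$

By (A13), $\sum_s\gamma_s(\varphi_k*x_i)_{T+s}$ differs from $\bar\gamma(\varphi_k*x_i)_{T+h}$ by a variable of variance at most $C\bar\nu^{-1/16}\bar\gamma^2$. Since $\varphi_k$ is even in $\lambda$, at least half the variance of $(\varphi_k*x_i)_{T+h}$ comes from dates up to $T+h$. It follows that

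$$
\mathbb E\|v\|^2\ge cNm\bar\gamma^2\ge cNmh\|\gamma\|^2.\tag{A15}
$$

*Step 4: The posterior.* Reveal to the estimator the whole path of $x$ and the variable $Y^{\rm pre}$. Its remaining data are the treated unit's differences at $1,\dots,T$. Orthonormalize those $T$ linear functions of $y$ in $\ell^2$, followed by $Y^{\rm pre}$. Given $x$, this produces a Gaussian linear regression on $\theta$ with unit noise variance and at most $T+1$ rows. Let $\mathsf X$ be its design matrix.

Apply Lemma A1 to the density $\mu^{1/4}$, with $T$ poles at zero. It shows that the squared moduli of the transfer functions of the first $T$ rows sum to at most $CT$ at every frequency. For a unit vector $\theta$, (A12) and (A13) then show that the Gaussian vector $\mathsf X\theta$ has a covariance matrix with norm at most $\bar S$ and trace at most $CT+\bar S$. The Hanson–Wright inequality and a net give

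$$
\|\mathsf X'\mathsf X\|\le C(T+\bar SNm)\le C\bar T
$$

with probability at least $0.99$. By the Paley–Zygmund inequality, $\|v\|^2\ge\mathbb E\|v\|^2/2$ with probability at least $1/12$.

The posterior law of $\theta'v$ is normal. When both events occur, (A15) bounds its variance from below:

$$
v'(\mathsf X'\mathsf X+\bar TI)^{-1}v\ge c\|\gamma\|^2m/\bar\nu.
$$

A normal variable with variance $s^2$ and any mean has expected loss at least $c\min\{1,s^2\}$. Every estimator therefore satisfies

$$
\mathbb E\,\mathcal L\Big(\frac{\tilde Y-Y^{\rm pre}-\theta'v}{\sqrt2\,\|\gamma\|}\Big)\ge\frac{cm}{\bar\nu},
$$

where the expectation includes the prior. Using (A14) and $\mathcal L(a+b)\le2\mathcal L(a)+2b^2$, we obtain

$$
\sup_{\theta\in\mathcal T}\mathbb E_\theta\,\mathcal L\Big(\frac{\tilde Y-Y^\circ}{\sigma}\Big)\ge\frac{cm}{2\bar\nu}-\bar\nu^{-3/2}-\mathbb P(\mathcal T^c)\ge\frac{cm}{4\bar\nu}
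$$

for $\nu_1$ large. The right side is at least a constant multiple of $r(\nu)$. Proposition 1 and Theorem 1 supply the matching upper bound. ∎

#### A.3.4 Proof of Corollary 1

Let $\Phi$ now denote the standard normal distribution function. Given the oracle's information, an interval with midpoint $Y^\circ+\sigma x$ and half-length $\sigma l$ covers $Y$ with probability $\Phi(x+l)-\Phi(x-l)$.

For (i), this probability differs from $1-\alpha$ by at most $\min\{1,|x|+|l-z|\}$. Theorem 1 and Jensen's inequality give the stated bound. The convergence of $\hat\sigma/\sigma$ follows from Theorem 1 and Markov's inequality.

For (ii), the coverage probability is at most

$$
1-\alpha-c_\alpha\mathcal L(x)+\min\{2,(l-z)_+\}
$$

for some $c_\alpha\in(0,1-\alpha)$. The two requirements would therefore force $\mathbb E\mathcal L(x)\to0$ uniformly over $\mathcal H$. Along a subsequence on which $\nu$ is bounded, this contradicts Theorem 2 applied to the midpoint. ∎
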